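# The Price of Not Retraining in State Probing

Claude

*Autonomous unpublished manuscript*

## Abstract

A remote agent that pays for every observation of the state can be retrained to decide when to probe, or it can be left unchanged and wrapped by a rule that reads a state predictor. Conformal wrappers certify reliability, but they do not bound what is lost by skipping retraining. We determine the worst-case loss exactly. It is governed by a *steering gain* $\kappa$, which measures how strongly actions affect the future cost of partial observability, and which is zero in remote estimation. We introduce balanced state probing (BSP), a one-line randomized rule. With exact beliefs, in every finite Markov decision process with $\kappa<1$, its control loss plus probing cost is at most $2/(1-\kappa)$ times that of the optimal retrained policy. No wrapper guarantees a smaller factor, even with randomization and unlimited memory, and none guarantees a finite factor when $\kappa\ge1$. A conformal version of BSP approaches the same factor, tolerates miscalibrated scores, and bounds the number of missed outages per probe on every state sequence.

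## 1. Introduction

Agents that control robots or edge devices over a network are usually trained with full access to the state, and are then deployed over links on which each state report is costly. The optimal remedy is to solve a new control problem over beliefs, in which probing is one of the decisions [2, 4]. For large pre-trained agents this is often impractical.

Online conformal state probing (OCSP), due to Talli, Popovski and Simeone [1], avoids retraining. It wraps a pre-trained value function and a state predictor, and it controls the missed query error (MQE), i.e., the share of outages that are not probed. Its probing rate comes with no guarantee, although in experiments it nearly matches the retrained benchmark of [2]. This leaves open whether any wrapper is provably close to retraining, and in which systems.

In this work, we answer both questions for Markov systems (Sec. 2).

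- BSP is within a factor $2/(1-\kappa)$ of the optimal policy, regardless of the horizon and the number of states (Theorem 1). We bound $\kappa$ through the action gap and mixing time of the pre-trained agent (Proposition 1).
- An online calibration step adds a distribution-free reliability guarantee at an arbitrarily small loss in this factor (Theorem 2).
- The factor $2/(1-\kappa)$ is optimal among all wrappers, and $\kappa=1$ is the exact point at which finite factors become impossible (Theorem 3).
- The reliability metric has to change. Every wrapper that uses the predictor's best action and controls the MQE, including OCSP, can be forced to probe at a constant rate where an arbitrarily small rate suffices (Proposition 2).

The closest earlier guarantees are additive or model-specific. The act-then-measure heuristic [3] loses at most the cost of probing at every step, and an example in [3] shows that ignoring the effect of actions on future probing can attain this bound. The truncation method of [4] has an additive error bound, with complexity exponential in the number of consecutive blind steps. For uncontrolled chains, probing whenever the expected loss exceeds the price has an unbounded competitive ratio [5], and a constant factor is known for a scalar Gaussian random walk [6]. We know of no earlier constant factor for a training-free rule on general Markov sources.

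BSP borrows the idea of equalizing two costs from ski rental [7] and inventory control [8], and that of buying with cost-proportional probability from [9]. Its actions follow the QMDP rule [10], and its calibration step is modeled on [1, 11]. The lower bound uses Ramsey's theorem in the manner of [12]. It contrasts with ski rental, where randomization improves the factor $2$ to $e/(e-1)$ [13].

## 2. System Model

At each time $t=1,\dots,T$, the system is in state $s_t$. The agent receives a free observation $y_t$, which is a possibly constant function of $s_t$. It then chooses $P_t\in\{0,1\}$, sees $s_t$ if $P_t=1$, and takes an action $a_t$. State and action sets are finite and may depend on $t$. The agent incurs, without observing it, a loss $\ell_t(s_t,a_t)\in[0,1]$. The function $\ell_t$ is known at time $t$ and satisfies $\min_a\ell_t(s,a)=0$ for all $s$. We write $\ell_t(b,a)=\sum_s b(s)\ell_t(s,a)$.

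Given a probing price $\theta>0$, the loss, number of probes and cost of a policy are
$$D=\sum_{t=1}^T\ell_t(s_t,a_t),\qquad Q=\sum_{t=1}^TP_t,\qquad C=\mathbb E[D+\theta Q].$$
This covers both criteria of [1]. If $\ell_t$ is the normalized regret of the optimal state-action value function, then $\mathbb E[D]$ is the normalized return lost relative to full observation. If $\ell_t$ is the outage indicator and probed steps use a zero-loss action, then $D$ counts missed outages.

**Reliability.** In the second case, the MQE is $D/N$, where $N$ counts missed and probed outages of the candidate actions. Since $N\le D+Q$, an MQE of at most $\alpha$ implies
$$D\le\theta Q,\qquad \theta=\alpha/(1-\alpha).\tag{1}$$
We certify the weaker condition (1), which limits the missed outages per probe. Proposition 2 shows why the MQE itself must be relaxed.

**Retraining.** An *environment* specifies the losses, the free observations, the law of $s_1$, and the transition kernels $M_t(s_{t+1}\mid s_t,a_t)$. The benchmark $C^*$ is the least cost of any policy that knows the environment.

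Let $b_t$ be the posterior of $s_t$ given the agent's history before it chooses $P_t$. Let $J_t(b)$ be the optimal cost from time $t$ onward when $b_t=b$, with $J_{T+1}=0$, and set $V_t(s)=J_t(\delta_s)$. Let $G_t(b,a)$ be the mean of $J_{t+1}(b_{t+1})$ when action $a$ is taken under belief $b$ without probing. Then $C^*=\mathbb E[J_1(b_1)]$ and
$$J_t(b)=\min\Big\{\theta+\mathbb E_b[V_t],\ \min_a\,[\ell_t(b,a)+G_t(b,a)]\Big\}.\tag{2}$$
Since information can always be ignored, we have
$$\mathbb E_b[V_t]\le J_t(b)\le\theta+\mathbb E_b[V_t].\tag{3}$$

**Wrappers.** A *predictor* maps the agent's history to a belief. It is *exact* if it outputs $b_t$. A *wrapper* is any randomized rule that decides from the beliefs, loss functions, free observations and probed states received so far, and from its own past decisions. It may know $\theta$ and $T$, and it has unlimited memory and computation. It has no other access to the kernels or to future losses, so it cannot plan.

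**Steering gain.** The *steering gain* is the smallest $\kappa\in[0,\infty]$ such that
$$G_t(b,a)-G_t(b,a')\le\kappa\max\{\ell_t(b,a),\ell_t(b,a')\}\quad\text{for all }t,b,a,a'.\tag{4}$$
It quantifies the dual effect of control [14]: an action is wrongly ranked by its loss alone only to the extent that it changes future costs.

If the state is *exogenous*, i.e., the kernels do not depend on the actions, then $\kappa=0$ for every $\theta$. This includes remote estimation of any Markov source, with any loss and any side information. Our algorithms do not need to know $\kappa$.

## 3. Balanced State Probing

**BSP.** Define the Bayes risk $r_t=\min_a\ell_t(b_t,a)$. Given an exact predictor, BSP selects a minimizer $\hat a_t$ and probes with probability
$$p_t=\frac{r_t}{r_t+\theta}.\tag{5}$$
It takes $\hat a_t$ if it does not probe, and a zero-loss action $a_t^*(s_t)$ otherwise. The choice (5) makes the expected probing cost $\theta p_t$ equal to the expected loss $(1-p_t)r_t$.

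**Efficiency Guarantees.** BSP and the optimal policy probe at different times, hold different beliefs and visit different states. We compare them by tracking the optimal value function along the trajectory of the wrapper. The resulting inequality holds for any probing rule.

**Lemma 1.** *Let $\kappa\le1$. Consider an agent that computes $\hat a_t$ and $p_t$ from its history in any way, draws $P_t\sim\mathrm{Bernoulli}(p_t)$, and takes $\hat a_t$ if $P_t=0$ and $a_t^*(s_t)$ otherwise. Then*
$$\mathbb E\sum_{t=1}^T\min\{\theta p_t,(1-p_t)r_t\}\le C^*+\kappa\,\mathbb E[D].\tag{6}$$

*Proof.* Call $b$ *settled* at time $t$ if the minimum in (2) is attained without probing, say by action $a'$. Point masses are settled. For settled $b$ and any action $a$, (4) gives
$$\begin{aligned}J_t(b)&\ge G_t(b,a)+\ell_t(b,a')-\kappa\max\{\ell_t(b,a),\ell_t(b,a')\}\\&\ge G_t(b,a)+\min_{a''}\ell_t(b,a'')-\kappa\,\ell_t(b,a),\end{aligned}\tag{7}$$
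because $x-\kappa\max\{x,y\}$ is nondecreasing in $x$. Applying (7) to $\delta_s$ and $a_t^*(s)$, and using (3), we obtain for every $b$
$$J_t(b)\ge\sum_s b(s)\,G_t(\delta_s,a_t^*(s)).\tag{8}$$

Now introduce an observer that sees everything the agent sees, takes no actions, and makes private probes. Let $\nu_t$ be its posterior of $s_t$. Before $P_t$ is drawn, the observer probes if and only if $\nu_t$ is not settled. Let $S_t$ indicate this event, and let $\nu_t^+$ be the resulting posterior. Then $\nu_t^+$ is settled, and (2) gives
$$\mathbb E[J_t(\nu_t)]=\mathbb E[J_t(\nu_t^+)]+\theta\,\mathbb E[S_t].\tag{9}$$

Let $t'<t$ be the time of the agent's last probe, with $t'=0$ if there is none. Set $I_t=1$ if the observer has probed in $(t',t]$, and $I_t=0$ otherwise. We use two facts.

- Each probe of the agent with $I_t=1$ can be matched to a distinct probe of the observer. Hence $\sum_tS_t\ge\sum_tI_tP_t$.
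- If $I_t=0$, then $\nu_t^+=b_t$. Indeed, by the Markov property, both posteriors result from the same filter, started at $\delta_{s_{t'}}$ or at the initial law.

Apply (7) with $a=\hat a_t$ and (8) at the belief $\nu_t^+$, and average them with weights $1-p_t$ and $p_t$. The terms in $G_t$ add up to the observer's conditional mean of $J_{t+1}(\nu_{t+1})$. Together with (9) and the second fact, this yields
$$\mathbb E[J_t(\nu_t)-J_{t+1}(\nu_{t+1})]\ge\mathbb E\big[\theta S_t+(1-I_t)(1-p_t)r_t-\kappa\,\ell_t(s_t,a_t)\big].$$
The left side sums to $C^*$. By the first fact and $\mathbb E[I_tP_t]=\mathbb E[I_tp_t]$, we get
$$C^*+\kappa\,\mathbb E[D]\ge\mathbb E\sum_t\big[I_t\theta p_t+(1-I_t)(1-p_t)r_t\big],$$
which implies (6). ∎

**Theorem 1 (Near-optimality without retraining).** *In every environment with $\kappa<1$, BSP with an exact predictor satisfies*
$$\mathbb E[D]=\theta\,\mathbb E[Q]\le\frac{C^*}{1-\kappa},\qquad\text{and hence}\qquad C\le\frac{2}{1-\kappa}\,C^*.$$

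*Proof.* By (5), the two terms of the minimum in (6) coincide. The left side of (6) therefore equals both $\mathbb E[D]$ and $\theta\,\mathbb E[Q]$, and it remains to rearrange. ∎

Any policy with expected loss $D'$ and expected number of probes $Q'$ satisfies $C^*\le D'+\theta Q'$. This has two consequences.

- If that policy meets the MQE target $\alpha$, then $D'\le\theta Q'$ with $\theta$ as in (1). BSP then meets (1) in expectation with at most $2Q'/(1-\kappa)$ expected probes.
- For exogenous states and $D',Q'>0$, choose $\theta=\varepsilon D'/Q'$. BSP then has expected loss at most $(1+\varepsilon)D'$ with at most $(1+1/\varepsilon)Q'$ expected probes. Varying $\theta$ thus approximates the retrained Pareto front.

**Bounding the Steering Gain.** For controlled systems, $\kappa$ can be bounded without solving (2). Assume the following.

- Each state has one zero-loss action $\pi_t(s)$, and all other actions lose at least $\Delta>0$.
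- In any state, the next-state laws under any two actions are within total variation $\zeta$.
- Under $\pi$, the laws of $s_{t+\tau}$ from any two values of $s_t$ are within total variation $1/2$.

Let $c$ bound the optimal cost of any window of at most $\tau$ steps that starts from a known state. One can take $c=\theta\tau$, or obtain a value by evaluating any policy.

**Proposition 1.** *Let $B=4c+2\theta$ and suppose $\zeta B\le\Delta$. Then $\kappa\le2(\theta+\zeta B)/\Delta$. If the free observations reveal the state every $H$ steps and nothing otherwise, then also $\kappa\le2\zeta(H+B)/\Delta$.*

*Proof.* We first show by backward induction that the span $\max V_t-\min V_t$ is at most $B$. If $t+\tau>T$, then $0\le V_t\le c$.

Otherwise, start any policy from $s_t=s$, and let $d$ be its expected loss over $\tau$ steps. Couple its trajectory with that of $\pi$. The two can separate only when the policy deviates from $\pi$, and then with probability at most $\zeta$. They therefore separate with probability at most $\zeta d/\Delta$, and their means of $V_{t+\tau}$ differ by at most $\zeta Bd/\Delta\le d$.

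Apply this to the optimal policy, using (3), and to the window-optimal policy followed by a probe. We obtain
$$0\le V_t(s)-\mathbb E^\pi[V_{t+\tau}(s_{t+\tau})\mid s_t=s]\le2c+\theta.$$
So the span of $V_t$ is at most $2c+\theta+B/2=B$.

By (3), it follows that $G_t(b,a)-G_t(b,a')\le\theta+\zeta B$. For $a\ne a'$, we have $\ell_t(b,a)+\ell_t(b,a')\ge\Delta$, so the maximum in (4) is at least $\Delta/2$. This proves the first bound.

For the second bound, an optimal policy after $a'$ takes a fixed action sequence until a fixed time, at most $H$ steps later, at which it sees the state or the horizon ends. Let it continue optimally from whichever state it sees. Its cost, as a function of $s_{t+1}$, has span at most $H+B$. Using this policy after $a$ gives $G_t(b,a)-G_t(b,a')\le\zeta(H+B)$. ∎

The first bound gives $\kappa=O(\theta\tau/\Delta)$ whenever this quantity is small. The factor in Theorem 1 thus tends to $2$ as the reliability target tightens.

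The second bound covers finely sampled systems at any fixed $\theta$ and $\Delta$. Suppose that the state changes with probability at most $\zeta$ per step, that $\tau=O(1/\zeta)$, and that there are no free observations. Probing about every $\zeta^{-1/2}$ steps shows that $c=O(\zeta^{-1/2})$. Adding to BSP a paid probe every $H=\lceil\zeta^{-3/4}\rceil$ steps emulates the periodic revelations, which can only lower $C^*$. Hence, as $\zeta\to0$,
$$C\le\big(2+O(\zeta^{1/4})\big)C^*+\theta\zeta^{3/4}T.$$

**Conformal BSP.** We now allow an arbitrary predictor. It supplies a candidate action $\hat a_t$ and a risk score, which we quantize to a bin $i_t\in\{1,\dots,K\}$. Rule (5) can be written as $p_t=1/(1+\theta/r_t)$. Algorithm 1 replaces $1/r_t$ by a per-bin estimate that is updated from the probes.

> **Algorithm 1: Conformal BSP**
>
> **Require:** price $\theta$; step size $\eta\in(0,1]$; cap $\bar u\ge1$; initial weights $u(1)=\dots=u(K)=1$
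>
> For $t=1,2,\dots$:
> 1. Obtain $\hat a_t$ and $i_t$, and set $u_t=u(i_t)$.
> 2. Draw $P_t\sim\mathrm{Bernoulli}(p_t)$ with $p_t=1/(1+\theta u_t)$.
> 3. If $P_t=0$, take $\hat a_t$.
> 4. If $P_t=1$, take $a_t^*(s_t)$, compute $O_t=\ell_t(s_t,\hat a_t)$, and set $u(i_t)\leftarrow\min\{\bar u,\ u_t+\eta(1-O_tu_t)\}$.

We say that the predictor has *resolution* $\gamma\ge1$ if there are constants $\phi_1,\dots,\phi_K$, unknown to the agent, such that almost surely
$$\ell_t(b_t,\hat a_t)\le\phi_{i_t}\le\gamma r_t+1/\bar u\quad\text{for all }t.\tag{10}$$
Here $b_t$ and $r_t$ still denote the true posterior and Bayes risk.

**Theorem 2 (Reliability and efficiency).** *Algorithm 1 has the following properties.*

*(i) Let the predictor be arbitrary, and let each $s_t$ be chosen arbitrarily, possibly adaptively, before $P_t$ is drawn. Then $\mathbb E[D]\le\theta\,\mathbb E[Q]$. Moreover, for $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$ and simultaneously for all $T$,*
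$$D\le(1+\varepsilon)\theta Q+\frac{1+2\theta\bar u}{\varepsilon}\log\frac1\delta .$$

*(ii) In an environment with steering gain $\kappa$, if the predictor has resolution $\gamma$ and $\gamma\kappa+\sqrt\eta<1$, then*
$$C\le\frac{2}{1-\gamma\kappa-\sqrt\eta}\left(\gamma C^*+\frac T{\bar u}+\frac{\theta K\bar u}{4\eta^{3/2}}\right).$$

*Proof.* Define $O_t=\ell_t(s_t,\hat a_t)$ at all times, and note that $1-p_t=\theta u_tp_t$.

(i) The weights stay in $[1,\bar u]$, since $u+\eta(1-O_tu)\ge(1-\eta)u+\eta$. Summing the updates of each bin therefore gives
$$\sum_tP_tO_tu_t\le Q.\tag{11}$$
It follows that $\mathbb E[D]=\theta\,\mathbb E\sum_tP_tO_tu_t\le\theta\,\mathbb E[Q]$.

Next, let $X_t=(1-P_t)O_t-(1+\varepsilon)\theta P_tO_tu_t$ and $\lambda=\varepsilon/(1+2\theta\bar u)$. We use $e^x\le1+x+x^2$ on $[0,1]$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Conditionally on $s_t$ and the past, the mean of $e^{\lambda X_t}$ is at most
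$$1+(1-p_t)\lambda O_t\big[\lambda(1+2\theta\bar u)-\varepsilon\big]=1.$$
By Ville's maximal inequality for nonnegative supermartingales, with probability at least $1-\delta$ all partial sums of $X_t$ are at most $\lambda^{-1}\log(1/\delta)$. The claim follows from (11).

(ii) Clipping each $\phi_i$ to $[1/\bar u,1]$ preserves (10), so assume this range. Consider the potential
$$\Psi=\sum_i\frac{(1-\phi_iu(i))_+^2}{\phi_i}\in[0,K\bar u].$$
Capping a weight at $\bar u$ does not change $\Psi$, because $\phi_i\bar u\ge1$.

Write $\phi=\phi_{i_t}$ and $g_t=(1-\phi u_t)_+$, and condition on the history and on $P_t=1$. By (10), $\mathbb E[O_t^2]\le\mathbb E[O_t]\le\phi$.

- If $\phi u_t\le1$, then $\mathbb E[1-O_tu_t]\ge g_t$ and $\mathbb E[(1-O_tu_t)^2]\le1+\phi u_t^2\le2/\phi$. Expanding the square shows that $\Psi$ changes in mean by at most $-2\eta g_t^2+2\eta^2$.
- If $\phi u_t>1$, then $g_t=0$ and the updated value of $(1-\phi u)_+$ is at most $\eta O_t$. The mean change is at most $\eta^2$.

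Summing over time gives $\mathbb E\sum_tp_tg_t^2\le\eta\,\mathbb E[Q]+K\bar u/(2\eta)$. Since $g_t\le g_t^2/(2\sqrt\eta)+\sqrt\eta/2$, we obtain
$$\mathbb E\sum_tp_tg_t\le\sqrt\eta\,\mathbb E[Q]+\frac{K\bar u}{4\eta^{3/2}}.\tag{12}$$
On the other hand, (10) implies
$$\theta p_t(1-g_t)=\min\{\theta p_t,(1-p_t)\phi\}\le\gamma\min\{\theta p_t,(1-p_t)r_t\}+1/\bar u.$$
Sum this inequality and apply (12), Lemma 1 and $\mathbb E[D]\le\theta\,\mathbb E[Q]$. The result is
$$(1-\gamma\kappa-\sqrt\eta)\,\theta\,\mathbb E[Q]\le\gamma C^*+\frac T{\bar u}+\frac{\theta K\bar u}{4\eta^{3/2}}.$$
The claim follows from $C\le2\theta\,\mathbb E[Q]$. ∎

Condition (10) does not require calibration. Suppose that $\hat a_t$ is a Bayes action and that the score is $r_t^\mu$ for an unknown $\mu\in[1/2,2]$, so that the predictor may be exact, overconfident or underconfident. For any $\gamma>1$, take the bin $[0,\bar u^{-2}]$ and geometric bins of ratio $\sqrt\gamma$ above it. These satisfy (10).

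With $\bar u=\sqrt T$ and the other parameters fixed, the additive terms in Theorem 2 are then $O(\sqrt T\log T)$, independently of the number of states. The factor multiplying $C^*$ tends to $2/(1-\kappa)$ as $\gamma\to1$ and $\eta\to0$.

## 4. Limits of Wrappers

**Optimality of BSP.** A wrapper with memory might hope to learn whether its probes are useful. We construct two kinds of environment that it cannot tell apart, in which probing is respectively wasteful and necessary.

**Theorem 3 (Matching lower bound).** *Fix $\theta>0$ and $\kappa\ge0$. Let $\rho<2/(1-\kappa)$ if $\kappa<1$, and let $\rho$ be any finite number otherwise. There is $T_0$ such that, for every $T$ and every wrapper with an exact predictor, some environment with horizon $T$ and steering gain at most $\kappa$ has*
$$C\ge\rho\,C^*\qquad\text{and}\qquad C^*\ge\lfloor T/T_0\rfloor.$$
*For $\kappa=0$, the state can be taken to be exogenous with four values.*

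Since $C^*$ is linear in $T$, allowing an additive $o(T)$ term does not improve the factor.

*Proof.* Call $\rho\ge0$ *forced* if the following holds. For every $X_0>0$ there is $T_0$ such that every wrapper, not told when the environment ends, has $C\ge\rho C^*$ in some environment with horizon at most $T_0$, steering gain at most $\kappa$, and $C^*\ge X_0$.

Zero is forced, as shown by the task of guessing independent fair bits. We prove that if $\rho$ is forced, then so is every number in $[0,2+\kappa\rho)$. Iterating covers the range in the theorem. The theorem then follows by taking $X_0=1$, concatenating $\lfloor T/T_0\rfloor$ independent environments, and padding with zero-loss steps. Each environment is chosen against the wrapper equipped with its random memory of the earlier ones.

Let $\rho$ be forced. Fix $X_0>0$, $\varepsilon\in(0,1/2)$ and an integer $m\ge1$, and set $\beta=1+\kappa\rho(1-1/m)$. Choose integers
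$$n\ge\max\{\beta/\varepsilon,2\beta\theta\},\qquad j_0\ge X_0/\theta,\qquad L\ge(2j_0+1)/\varepsilon,\qquad k=nL.$$

*Step 1: stages.* A stage is specified by its length, a set $E$ of event times, a set $F\subseteq E$ of refresh times containing $\min E$, masks $z_t\in\{0,1\}$, and keys $\chi_t\in\{1,\dots,m\}$. It has no free observations. The state is $(v,x,w)\in\{0,1\}^2\times\{0,\dots,t-1\}$.

- The bit $v$ starts at $0$ and is redrawn uniformly at the times in $F$.
- The bit $x$ equals $z_t\oplus v$ at the times in $E$, and $z_t$ otherwise.
- Two actions are *guesses* of $x$, with loss $0$ if correct and $1$ otherwise.
- The other $m$ actions are *hedges*, each with loss $\theta/n$. The counter $w$ starts at $0$ and increases by one after any hedge other than $\chi_t$.

Until Step 4, we average over independent uniform masks and keys.

Call an event time a *challenge* if the wrapper enters it without having probed the current draw of $v$. Every refresh is a challenge, so $v$ is unknown exactly when a challenge has occurred since the last probe. The counter is always known. The belief therefore takes one of three forms.

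- At a challenge, $v$ is uniform and $x\oplus v$ is a known, fresh uniform bit.
- At other times with $v$ unknown, $v$ is uniform and $x$ is a known, fresh uniform bit.
- When $v$ is known, $x$ is again a known, fresh uniform bit, whether or not $t\in E$.

A probe of an unknown $v$ returns a bit independent of everything seen before. Consequently:

(∗) Given the wrapper's past, the law of what it sees at time $t$ depends on $(E,F)$ only through whether $t$ is a challenge.

Set $\xi_i=1$ if the wrapper probes at or after the $i$th challenge and before the next challenge or the end of the stage. Set $\xi_i=0$ otherwise, and write $\xi=(\xi_1,\dots,\xi_k)$.

*Step 2: indistinguishable stages.* For each set of times $t_1<\dots<t_{k+1}$, consider the stage with $E=F=\{t_1,\dots,t_k\}$ and length $t_{k+1}-1$. Color the set by the law of $\xi$ in this stage, with probabilities rounded down to multiples of $\varepsilon2^{-k}/L$.

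The number of colors is finite. By the finite Ramsey theorem, there is a number $T_1$, independent of the wrapper, and there are times
$$h_1<\dots<h_{2k(k+1)+1}\le T_1$$
whose $(k+1)$-element subsets all have the same color. Define two families of stages, each ending just before the first $h_i$ that it does not use.

- $\mathsf U_j$ uses the first $jn$ of these times as events, and refreshes at all of them.
- $\mathsf A_j$ uses the first $2kj$ of these times as events, in $j$ consecutive groups of $2k$, and refreshes at the first event of each group.

Both stages have optimal cost $j\theta$. Indeed, for each draw of $v$, a policy either pays for a probe or loses at least $\theta/n$ in expectation at every event. The bound is attained in $\mathsf U_j$ by hedging with the right key at events, and in $\mathsf A_j$ by probing at refreshes. All other steps use the correct guess, so both policies keep $w=0$.

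The stage $\mathsf U_j$ is a prefix of $\mathsf U_L$, and $\mathsf A_j$ is a prefix of $\mathsf A_{k+1}$, for $j\le L$. Let $\mathbb P_{\mathsf U}$ and $\mathbb P_{\mathsf A}$ be the laws of $\xi$ in these two long stages.

In $\mathsf A_{k+1}$, the value of $\xi$ determines the first $k+1$ challenge times. The first is $h_1$. Challenge $i+1$ is the next event if $\xi_i=0$, and the first event of the next group if $\xi_i=1$. By (∗), each history that produces a given value of $\xi$ has the same probability, and produces the same value, in the stage used to color these $k+1$ times. Hence $\mathbb P_{\mathsf A}(\xi)\le\mathbb P_{\mathsf U}(\xi)+\varepsilon2^{-k}/L$ for every $\xi$, and
$$\|\mathbb P_{\mathsf A}-\mathbb P_{\mathsf U}\|_{\mathrm{TV}}\le\varepsilon/L.\tag{13}$$

*Step 3: one stage is expensive.* Let $q(i)=\xi_1+\dots+\xi_i$. For $1\le j\le L$, define
$$f_j=\min\{q(jn),L\},\qquad e_j=\big|\{1\le i\le L:q(in)<j\}\big|.$$
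Each pair $(i,j)$ is counted by exactly one of $f_i$ and $e_j$, so $\sum_j(f_j+e_j)=L^2$. It follows that some $j\in[j_0,L]$ satisfies
$$\mathbb E_{\mathsf U}[f_j]\ge(1-\varepsilon)j\qquad\text{or}\qquad\mathbb E_{\mathsf U}[e_j]\ge(1-\varepsilon)j.\tag{14}$$
Otherwise we would have $L^2\le2j_0L+(1-\varepsilon)L(L+1)$, contrary to the choice of $L$.

Define the *charge* of a stage as $W=D+\theta Q+\kappa\rho\theta\bar w/n$, where $\bar w$ is the counter after the last action. Let $Z$ be the number of unprobed challenges. At such a challenge, a hedge has expected charge $\beta\theta/n$, and a guess has expected charge $1/2\ge\beta\theta/n$. Thus
$$\mathbb E[W]\ge\theta\,\mathbb E[Q+\beta Z/n].$$

In the first case of (14), use $\mathsf U_j$. There $Q\ge q(jn)$ and $Z\ge jn-q(jn)$, so
$$Q+\beta Z/n\ge\beta j+(1-\varepsilon)f_j.$$

In the second case, use $\mathsf A_j$. Since $q(ne_j)<j$, the first $ne_j$ challenges fall within this stage, and $Z\ge ne_j-j$. Moreover, either $Q\ge j$, or some group is never probed and $Z\ge2nL$. In both situations,
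$$Q+\beta Z/n\ge(1-\varepsilon)j+\beta e_j.$$
By (13) and $e_j\le L$, we have $\mathbb E_{\mathsf A}[e_j]\ge(1-2\varepsilon)j$.

In either case, the selected stage satisfies
$$\mathbb E[W]\ge(1-2\varepsilon)(1+\beta)\,j\theta.\tag{15}$$

*Step 4: turning charge into cost.* Fix masks and keys for which (15) holds. If $\kappa\,\mathbb E[\bar w]=0$, the stage alone has $C=\mathbb E[W]$ and steering gain zero, and we use it as the environment.

Otherwise, define a new wrapper that continues the original one from a stage history drawn with probabilities reweighted in proportion to $\bar w$. Since $\rho$ is forced, there is an environment $\mathcal E$ with steering gain at most $\kappa$ and optimal cost $X\ge\kappa\theta T_1/n$, in which the new wrapper pays at least $\rho X$. Its horizon is bounded independently of the wrapper.

After the stage, start $\mathcal E$ with probability $\kappa\theta\bar w/(nX)\le1$. Otherwise enter an absorbing zero-loss state, which the free observations identify. Conditionally on starting $\mathcal E$, the stage history has exactly the reweighted law. The continuation thus costs the wrapper at least $\kappa\rho\theta\,\mathbb E[\bar w]/n$, and $C\ge\mathbb E[W]$. The optimal cost remains $C^*=j\theta\ge X_0$.

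It remains to verify (4). During the stage, actions affect the state only through $w$. An increment of $w$ raises the optimal future cost by exactly $\kappa\theta/n$, and it is caused only by a hedge, whose loss is $\theta/n$. After the stage, (4) is inherited from $\mathcal E$, since both sides scale with the probability of not being absorbed.

By (15), the number $(1-2\varepsilon)(1+\beta)$ is forced. It tends to $2+\kappa\rho$ as $\varepsilon\to0$ and $m\to\infty$. For $\kappa=0$, a single stage with $m=1$ suffices. Then $w\equiv0$, and the state $(v,x)$ is exogenous. ∎

**Inefficiency of MQE Control.** A probe can remove a later outage that would have been easy to catch, and so worsen the MQE. A wrapper cannot foresee this. As in [1], consider wrappers whose candidate action $\hat a_t$ minimizes the expected loss, and let $N=\sum_t\ell_t(s_t,\hat a_t)$.

**Proposition 2.** *Fix $\alpha\in(0,1)$ and an integer $h\ge1$. Suppose that such a wrapper, given an exact predictor, guarantees $\mathbb E[D-\alpha N]\le o(T)$ uniformly over environments with $0$–$1$ losses. For each $T$ divisible by $h+1$, there is a four-state exogenous environment in which a schedule of rate $1/(h+1)$ has $\mathbb E[D]\le\alpha\,\mathbb E[N]$, while the wrapper has*
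$$\mathbb E[Q]/T\ge\alpha(1-\alpha)^2/4-o(1).$$

OCSP satisfies the hypothesis. Summing its threshold updates shows that $\mathbb E[D-\alpha N]$ is bounded above by a constant.

*Proof.* Let $\lambda=\alpha/(2h)$ and $\omega=\alpha(1-\alpha)/2$. Split time into independent periods of $h+1$ steps. The state is $(x,v)$, where $x\sim\mathrm{Bernoulli}(\lambda)$ and $v$ is an independent fair bit drawn once per period. The loss in the first $h$ steps is $\mathbb 1[a\ne x]$. There are two types of period.

- In type I, $x$ is redrawn at every step, and the last step has loss $\mathbb 1[a\ne v]$.
- In type II, $x$ is drawn once, and the last step has zero loss.

For any sequence of types, probe the last step of each type I period and the first step of each type II period. A type I period then contributes $\alpha/2$ to $\mathbb E[D]$ and $(1+\alpha)/2$ to $\mathbb E[N]$. A type II period contributes nothing to $D$. This is the required schedule.

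Now let each period independently have type I with probability $\omega$, and consider $Y=D-\alpha N+\lambda Q$. Given the history and $P_t$, step $t$ contributes $(1-\alpha)r_t+P_t(\lambda-r_t)$ to $Y$ in mean. This is at least $(1-\alpha)r_t$ in the first $h$ steps, where $r_t\in\{0,\lambda\}$, and at least $-r_t$ in the last step.

During the first $h$ steps, the two types look identical until the first probe. Whether the wrapper probes in these steps is therefore independent of the type.

- If it does not, the period contributes at least $\omega-\omega/2\ge\omega^2$ in mean.
- If it does, the last step has $r_t=0$. Type I then contributes at least $\omega$, and type II at least $0$, so the mean is again at least $\omega^2$.

Some fixed sequence of types thus has $\mathbb E[Y]\ge\omega^2T/(h+1)$. By the hypothesis, $\mathbb E[Q]/T\ge\omega^2/(\lambda(h+1))-o(1)\ge\omega^2/\alpha-o(1)$. ∎

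## 5. Conclusions

The worst-case price of wrapping a pre-trained agent instead of retraining it is exactly $2/(1-\kappa)$ for steering gain $\kappa<1$, and it is unbounded otherwise. This factor is asymptotically compatible with a distribution-free bound on missed outages per probe, whereas MQE control admits no finite factor on the probing rate. The efficiency guarantees require that a probe reveal a Markov state and that the predictor have finite resolution. Open directions include partial or noisy probes, and wrappers that may roll the predictor forward, to which Theorem 3 does not apply.
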